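\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathrm{Reg}_T^{\mathrm d}}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator*{\argmin}{argmin}

\title{Simplifying the Dynamic Regret Analysis of Distributed Online Mirror Descent Using Means and Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider networked learners that track the minimizer of a changing loss by mirror descent, averaging both their decisions and their gradients. Eshraghi and Liang bounded the dynamic regret of this method by $O(1+C_T)$, where $C_T$ is the path length of the minimizers. We give a short proof based on one mean--variance decomposition. It needs no conjugate functions, Bregman projections or auxiliary centralized iterates, and its bound is independent of the number of learners. The theorem as printed is false: it admits step sizes that cause linear regret, and it omits a factor that appears in its own proof. We prove the corrected statement. A supplementary argument shows that, in any norm, the $O(1+C_T)$ guarantee holds for every step size below the threshold at which our counterexample begins.
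\end{abstract}

\section{Introduction}

In sensing and learning networks, each machine sees only part of an objective, and the objective changes as data arrive. The machines must then follow a moving minimizer while communicating only with their neighbors. Their success is measured by the dynamic regret, which compares their loss in round $t$ with the loss at the minimizer $x_t^*$ of that round. Any guarantee has to depend on how fast the problem changes, for instance through the \textit{path length}
\[
C_T=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|.
\]

For strongly convex and smooth losses, a single learner can achieve dynamic regret $O(1+C_T)$ \citep{mokhtari}. \citet{el} introduced Distributed Online Mirror Descent with Multiple Averaging Decision and Gradient Consensus (DOMD-MADGC) to obtain this rate over a network. Their analysis compares the average decision with two hypothetical centralized steps, and estimates the three resulting errors separately by convex duality.

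In this paper, we compare each learner directly with the minimizer. The mean of the learners' dual points satisfies an exact identity, from which the contraction can be read off, and their variance is small because of consensus. Adding these two contributions gives a scalar recursion, and summing the recursion gives the regret bound.

The main theorem of \citet{el} cannot be proved verbatim, because quadratic losses violate it in two ways (Proposition~\ref{prop}). The step size needs an upper limit that depends on the smoothness of the losses, and one constant must be restored to the form it has in their appendix. Theorem~\ref{thm} is the corrected statement. It covers every step size in their range for which an $O(1+C_T)$ guarantee is true, and it implies the bound in their appendix whenever their contraction estimate follows from their assumptions.

\section{Related Works}

In the centralized setting, path-length bounds go back to \citet{zinkevich}. The method of contracting toward the current minimizer and then paying for its motion is that of \citet{mokhtari}, and our final summation is theirs. Contraction of mirror descent in the Bregman divergence, which we use only for the supplementary Theorem~\ref{thm2}, appears in \citep{lu,cheng}. Bounds under relative smoothness, which contain further variation terms, are given in \citep{el2}.

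In the distributed setting, \citet{shahrampour} obtain $O(\sqrt{T(1+C_T)})$ for convex losses with a tuned step size. \citet{zhang} remove the dependence on $T$ for strongly convex losses, at the price of a gradient variation term. \citet{dixit} use the multi-step consensus of \citet{chenozdaglar} to obtain $O((1+C_T)\log T)$. Like \citet{el}, they treat the network average as an inexact centralized method with two error sequences. The only earlier proof known to us for DOMD-MADGC is that of \citet{el}. Our references to their statements and appendices are to the arXiv version.

The tools in this work are standard. Splitting a network state into its mean and its disagreement is common in decentralized optimization \citep[e.g.,][]{yuan}, and \citet{larsson} treat decentralized gradient descent as a contraction of the whole network state. Our comparison of two optimality conditions is the usual proof that a prox-mapping is Lipschitz \citep{nesterov}. The idea of drawing the contraction from the regularizer minus a multiple of the loss is taken from \citet{el}. What we add is to apply this idea to each local loss, inside a mean--variance decomposition of the dual points. This removes both centralized steps and their error sequences.

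\section{Problem Formulation}

\subsection{Network Model}

There are $n\ge2$ learners and a compact convex set $\X\subset\mathbb R^d$ with more than one point. In round $t$, learner $i$ chooses $x_{i,t}\in\X$ and then observes a private loss $f_{i,t}$. Communication in that round uses a nonnegative weight matrix $W^t$, whose second largest singular value is denoted by $\sigma_2(W^t)$.

\subsection{Distributed Online Optimization}

The global loss, its minimizer and the dynamic regret are
\[
f_t=\frac1n\sum_{i=1}^nf_{i,t},\qquad x_t^*=\argmin_{x\in\X}f_t(x),\qquad
\Reg=\frac1n\sum_{i=1}^n\sum_{t=1}^T\bigl(f_t(x_{i,t})-f_t(x_t^*)\bigr).
\]
\citet{el} define $f_t$ as a sum but use the average in their proof, and we follow the proof. Passing to the sum multiplies the regret, and hence every bound below, by $n$.

\subsection{Preliminaries}

The norm is Euclidean unless stated otherwise, and $R=\max_{x\in\X}\|x\|$. Interiors and gradients are taken relative to the affine hull of $\X$. This changes no iterate and increases no gradient norm.

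\textit{Definition 1}: The Bregman divergence of $h$ is $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. We call $h$ \textit{$\lambda$-strongly convex} if $D_h(x,y)\ge\frac\lambda2\|x-y\|^2$ on $\X$, and \textit{$\beta$-smooth} if $D_h(x,y)\le\frac\beta2\|x-y\|^2$ on $\X$.

We use the following calculus fact \citep{berger,wachsmuth}:
\begin{equation}\label{lip}
|D_h(x,y)|\le\tfrac L2\|x-y\|^2\ \text{ on }\X
\quad\Longrightarrow\quad \nabla h\text{ is $L$-Lipschitz on }\X.
\end{equation}
For twice differentiable $h$, it just says that a Hessian with eigenvalues in $[-L,L]$ has norm at most $L$. For completeness, App.~\ref{app_lip} proves the general case.

\textit{Definition 2}: For a family of vectors $z=(z_1,\dots,z_n)$ and a vector $u$, let
\[
\bar z=\frac1n\sum_iz_i,\qquad
\rms(z-u)=\Bigl(\frac1n\sum_i\|z_i-u\|^2\Bigr)^{1/2},\qquad
s(z)=\rms(z-\bar z).
\]
The standard deviation $s$ is a seminorm. Expanding the square gives the mean--variance identity
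\begin{equation}\label{mv}
\rms(z-u)^2=\|\bar z-u\|^2+s(z)^2.
\end{equation}
Taking $u=0$ shows that $s(z)\le\max_i\|z_i\|$. Likewise, applying an $L$-Lipschitz map $\phi$ to each $z_i$ gives $s(\phi(z))\le\rms(\phi(z)-\phi(\bar z))\le Ls(z)$.

\section{Distributed Online Mirror Descent with Decision and Gradient Consensus}

\subsection{Algorithm Description}

DOMD-MADGC has a regularizer $r$, a step size $\eta>0$ and arbitrary initial decisions $x_{i,1}\in\X$. In round $t$ it sets $K_t=\lceil-2\log t/\log\sigma_2(W^t)\rceil$ and $A^t=(W^t)^{K_t}$, and computes
\begin{gather*}
y_{i,t}=\sum_jA^t_{ij}x_{j,t},\qquad
g_{i,t}=\sum_jA^t_{ij}\nabla f_{j,t}(y_{j,t}),\\
x_{i,t+1}=\argmin_{x\in\X}\bigl\{\eta\langle g_{i,t},x\rangle+D_r(x,y_{i,t})\bigr\}.
\end{gather*}
We write $x_t$, $y_t$ and $g_t$ for the corresponding families indexed by $i$.

\subsection{Dynamic Regret Bound}

The assumptions are those of \citet{el}.

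\textit{Assumption 1.} Each $f_{i,t}$ is $\lambda$-strongly convex and $\beta$-smooth, with $\|\nabla f_{i,t}\|\le G$ on $\X$, and $r$ is $\mu$-strongly convex and $\mu'$-smooth. Here $0<\lambda\le\beta$ and $0<\mu\le\mu'$.

\textit{Assumption 2.} Each $W^t$ is doubly stochastic and has $\sigma_2(W^t)<1$. This is the form of connectivity needed for $K_t$ to be defined. If $\sigma_2(W^t)=0$, we take $K_t=1$.

A doubly stochastic matrix fixes constant families and preserves means, and its norm on families of mean zero is $\sigma_2$. Since $\sigma_2(W^t)^{K_t}\le t^{-2}$, we have
\begin{equation}\label{cons}
\bar y_t=\bar x_t,\qquad
\bar g_t=\frac1n\sum_i\nabla f_{i,t}(y_{i,t}),\qquad
s(y_t)\le\frac R{t^2},\qquad s(g_t)\le\frac G{t^2}.
\end{equation}
The main proof uses nothing else about the network. Put
\[
q=\frac{\max\{\mu'-\eta\lambda,\ \eta\beta-\mu\}}{\mu},\qquad
c=\frac{\mu'R+\eta G}{\mu}.
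\]
Then $q\ge0$, and $q<1$ exactly when $\frac{\mu'-\mu}\lambda<\eta<\frac{2\mu}\beta$. We first describe the progress made in one round.

\begin{lemma}\label{lem}
Under Assumptions 1 and 2, if $q<1$, then for every $t\ge1$,
\[
\rms(x_{t+1}-x_t^*)\le q\|\bar x_t-x_t^*\|+\frac{\sqrt2\,c}{t^2}.
\]
\end{lemma}

The idea is to look at the dual points $\nabla r(y_{i,t})-\eta g_{i,t}$, which determine the next decisions. Their mean is exactly the mean of $\nabla(r-\eta f_{i,t})(y_{i,t})$, and each of these gradient maps is $\mu q$-Lipschitz. Their standard deviation is at most $\mu c/t^2$. Identity \eqref{mv} adds the two contributions. The proof is in App.~\ref{app_lem}.

Summing over the rounds gives the main result.

\begin{theorem}\label{thm}
Under Assumptions 1 and 2, DOMD-MADGC with $\frac{\mu'-\mu}\lambda<\eta<\frac{2\mu}\beta$ satisfies
\[
\Reg\le\frac G{1-q}\Bigl(\|\bar x_1-x_1^*\|+C_T+\frac{\sqrt2\,\pi^2}6\,c\Bigr)+GR.
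\]
The same bound holds when the regret is evaluated at $y_{i,t}$ in place of $x_{i,t}$.
\end{theorem}

The proof is in App.~\ref{app_thm}.

\textit{Remark 1.} Let $\rho=(\mu'-\eta\lambda)/\mu$ and $B=G(c+\eta\lambda R/\mu)$. Theorem 3 of \citet{el} asserts that, for $\frac{\mu'-\mu}\lambda<\eta<\frac{\mu'}\lambda$,
\begin{equation}\label{printed}
\Reg\le\frac{G(\|\bar x_1-x_1^*\|+C_T)}{1-\rho}+(B+GR)\frac{\sqrt n\,\pi^2}6.
\end{equation}
Their proof evaluates the regret at $y_{i,t}$, and ends instead with
\begin{equation}\label{derived}
\Reg\le\frac{G(\|\bar x_1-x_1^*\|+C_T)}{1-\rho}+\Bigl(\frac B{1-\rho}+GR\Bigr)\frac{\sqrt n\,\pi^2}6.
\end{equation}
Their App.~A deduces that $\nabla(r-\eta f_t)$ is $\mu\rho$-Lipschitz from an upper bound on $D_{r-\eta f_t}$ alone. The deduction also needs the lower bound in \eqref{lip}. Assumption 1 supplies it when $q=\rho$, that is, when $\eta\le\frac{\mu+\mu'}{\lambda+\beta}$.

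\textit{Remark 2.} When $q=\rho$, Theorem~\ref{thm} implies \eqref{derived} term by term, since $Gc\le B$ and $n\ge2$. It also removes the factor $\sqrt n$. If in addition $n\ge2/(1-\rho)^2$, it implies \eqref{printed} as well.

The next statement shows that the corrections are necessary.

\begin{proposition}\label{prop}
The following instances satisfy Assumptions 1 and 2 and have $C_T=0$ for all $T$.
\begin{enumerate}
\item[(a)] For any $n,\lambda,\beta,\mu,\mu'$ as above, there is an instance on which $\Reg=\beta T/2$ for every $\eta\ge\frac{2\mu}\beta$. On the same instance, $\lim_{T\to\infty}\Reg=\frac\beta{2(1-q^2)}$ whenever $\frac{\mu+\mu'}{\lambda+\beta}\le\eta<\frac{2\mu}\beta$.
\item[(b)] There is an instance with $0<q=\rho<1$ that violates \eqref{printed}.
\end{enumerate}
\end{proposition}

The proof is in App.~\ref{app_prop}.

\textit{Remark 3.} For $\mu=\mu'=\lambda=1$ and $\beta=4$, the range in \citep{el} is $0<\eta<1$, yet $\eta=1/2$ gives regret $2T$ with $C_T=0$. As $\eta$ increases to $1/2$, the limiting regret diverges like $1/(1-q)$, while the right side of \eqref{derived} stays bounded. Thus $q$ cannot be replaced by $\rho$ in Theorem~\ref{thm}.

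\section{Discussion}

\textit{Comparison of the proofs:} The argument of \citet{el} uses a two-stage form of the mirror step, a nonexpansiveness claim for its projection stage, and the duality between strong convexity and smoothness. It applies these to each of three error terms, and makes three rounds of entrywise estimates on $A^t$. Here the mirror step enters once, through its optimality condition, and the network enters only through \eqref{cons}. Both arguments pass from quadratic bounds to a Lipschitz gradient, as in \eqref{lip}. Since Lemma~\ref{lem} controls the learners themselves, no final step is needed to return from their average to their individual losses.

\textit{Small step sizes and other norms:} The interval in Theorem~\ref{thm} is empty when $\mu'/\mu\ge1+2\lambda/\beta$. Moreover, Assumption 1 can be read in an arbitrary norm, with gradients measured in the dual norm. The following supplement shows that the $O(1+C_T)$ conclusion survives in both situations. It is not used in the proof of Theorem~\ref{thm}.

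\begin{theorem}\label{thm2}
Let Assumptions 1 and 2 hold in an arbitrary norm, and let $0<\eta<\frac{2\mu}\beta$. Put $\kappa=\min\{\eta\lambda,2\mu-\eta\beta\}\in(0,\mu]$, $\theta=\sqrt{1-\kappa/\mu'}$ and $c'=\sqrt n\,(c+\eta\beta R/\mu)$. Then, at either $x_{i,t}$ or $y_{i,t}$,
\[
\Reg\le\frac{G\mu'}{\mu(1-\theta)}\Bigl(2R+C_T+\frac{\pi^2}6c'\Bigr).
\]
\end{theorem}

The proof is in App.~\ref{app_thm2}. By Proposition~\ref{prop}(a), this range of step sizes cannot be enlarged.

\section{Conclusion}

The $O(1+C_T)$ dynamic regret of DOMD-MADGC follows from the mean and the variance of the learners' dual points. This argument shortens the analysis of \citet{el}, corrects its contraction factor, and removes the number of learners from the bound. The guarantee holds for all admissible instances precisely when $\eta<2\mu/\beta$.

\clearpage
\appendix

\section{Proof of Lemma~\ref{lem}}\label{app_lem}

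Drop the index $t$, and write $x_i^+=x_{i,t+1}$, $u=x_t^*$, $v_i=\nabla r(y_i)-\eta g_i$ and $v^*=\nabla r(u)-\eta\nabla f(u)$. The optimality conditions for $x_i^+$ and for $u$ give $\langle\nabla r(x_i^+)-v_i,x_i^+-u\rangle\le0\le\langle\nabla r(u)-v^*,x_i^+-u\rangle$. By strong convexity of $r$,
\begin{equation}\label{opt}
\mu\|x_i^+-u\|^2\le\langle\nabla r(x_i^+)-\nabla r(u),x_i^+-u\rangle\le\langle v_i-v^*,x_i^+-u\rangle,
\end{equation}
so $\mu\|x_i^+-u\|\le\|v_i-v^*\|$.

Let $h_i=r-\eta f_i$. By Assumption 1, $D_{h_i}(x,x')$ lies between $\frac{\mu-\eta\beta}2\|x-x'\|^2$ and $\frac{\mu'-\eta\lambda}2\|x-x'\|^2$. By \eqref{lip}, $\nabla h_i$ is $\mu q$-Lipschitz and $\nabla r$ is $\mu'$-Lipschitz. Hence \eqref{cons} bounds the mean and the standard deviation of $v$:
\begin{gather*}
\|\bar v-v^*\|=\Bigl\|\frac1n\sum_i\bigl(\nabla h_i(y_i)-\nabla h_i(u)\bigr)\Bigr\|\le\mu q\rms(y-u),\\
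s(v)\le\mu's(y)+\eta s(g)\le\mu c/t^2.
\end{gather*}
Applying \eqref{mv} first to $v$ and then to $y$, we get
\[
\rms(x^+-u)^2\le\frac{\rms(v-v^*)^2}{\mu^2}
\le q^2\rms(y-u)^2+\frac{c^2}{t^4}
\le q^2\|\bar x-u\|^2+\frac{q^2R^2+c^2}{t^4}.
\]
Since $qR\le R\le c$, taking square roots proves the lemma. \qed

\section{Proof of Theorem~\ref{thm}}\label{app_thm}

Let $e_t=\rms(x_t-x_t^*)$, $m=\|\bar x_1-x_1^*\|$ and $S=\sum_{t=2}^Te_t$. By \eqref{mv}, $\|\bar x_t-x_t^*\|\le e_t$ and $e_1\le m+R$. The triangle inequality gives $e_{t+1}\le\rms(x_{t+1}-x_t^*)+\|x_{t+1}^*-x_t^*\|$. Summing Lemma~\ref{lem} over $t<T$ therefore yields
\[
S\le q(m+S)+C_T+\sqrt2\,c\,\pi^2/6.
\]
Each $f_t$ is $G$-Lipschitz, and a mean distance is at most the root mean square distance. Thus
\[
\Reg\le G(e_1+S)\le GR+G(m+S)\le GR+\frac G{1-q}\bigl(m+C_T+\sqrt2\,c\,\pi^2/6\bigr).
\]
The claim for $y_{i,t}$ follows because $\sum_if_t(y_{i,t})\le\sum_if_t(x_{i,t})$, by convexity and double stochasticity. \qed

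\section{Proof of the Calculus Fact \eqref{lip}}\label{app_lip}

This is the argument of \citet{berger} and \citet{wachsmuth}, in a form that also serves App.~\ref{app_thm2}. In any norm, suppose that $\frac\alpha2\|x-y\|^2\le D_h(x,y)\le\frac\gamma2\|x-y\|^2$ on $\X$, where $\alpha$ and $\gamma$ are real. For $y,u\in\X$, put $a=y-u$ and $p=\nabla h(y)-\nabla h(u)$. We claim that, for every vector $b$ parallel to the affine hull of $\X$,
\begin{equation}\label{polar}
4\langle p,b\rangle\le\gamma\|a+b\|^2-\alpha\|a-b\|^2.
\end{equation}
For $w,z\in\X$, the definition of $D_h$ gives
\[
\langle p,w-z\rangle=D_h(z,y)+D_h(w,u)-D_h(z,u)-D_h(w,y).
\]
Choosing $w=(y+u+b)/2$ and $z=(y+u-b)/2$ proves \eqref{polar} when these points lie in $\X$. If $y$ and $u$ are interior points, divide $[u,y]$ into $N$ equal pieces. For large $N$, the case just proved applies to each piece with $b/N$ in place of $b$, and summing gives \eqref{polar}.

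Boundary points follow by continuity of $\nabla h$, which is automatic. Indeed, fix a ball $\mathcal B\subset\X$, suppose that $\varepsilon=\|a\|\le1$, and let $w,z$ range over the ball $u+\varepsilon(\mathcal B-u)\subset\X$. The right side of the identity is $O(\varepsilon^2)$, so $p=O(\varepsilon)$.

Now maximize \eqref{polar} over $\|b\|=\|a\|$. In the Euclidean norm with $\gamma=-\alpha=L$, the parallelogram law gives $\|p\|\le L\|a\|$, which is \eqref{lip}. In any norm with $\alpha\ge0$, the triangle inequality gives $\|p\|_*\le\gamma\|a\|$. \qed

\section{Proof of Proposition~\ref{prop}}\label{app_prop}

Use any doubly stochastic matrices with $0<\sigma_2(W^t)<1$. In both examples $x_t^*=0$ and $y_{i,t}=x_{i,t}$ for all $t$, so they apply to both versions of the regret.

(a) Let $\X=[-1,1]^2$, $r(a,b)=(\mu a^2+\mu'b^2)/2$ and $f_{i,t}(a,b)=(\beta a^2+\lambda b^2)/2$. Start every learner at $(1,0)$. The learners always agree, and their second coordinate stays zero. In each round the first coordinate is multiplied by $1-\eta\beta/\mu$ and clipped to $[-1,1]$. For $\eta\ge2\mu/\beta$ it alternates between $1$ and $-1$, at a cost of $\beta/2$ per round. In the second range the multiplier is $-q$, so $\Reg=\frac\beta2\sum_{t=1}^Tq^{2(t-1)}$.

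(b) Let $n=2$, $\X=[-1,1]$, $r(x)=x^2/2$, $\eta=1$, $\lambda=0.01$, $\beta=1.99$ and $G=2$. Then $\mu=\mu'=R=1$ and $q=\rho=0.99$. Start at $x_{1,1}=1$ and $x_{2,1}=-1$. Let $f_{1,1}(x)=\lambda x^2/2$, and let every other loss be $\beta x^2/2$. Since $K_1=0$, both learners move to $\rho$ in the first round. From then on they agree, and $|x_{i,t}|=\rho^{t-1}$. Hence
\[
\lim_{T\to\infty}\Reg\ge\frac\beta2\cdot\frac{\rho^2}{1-\rho^2}=\frac{\rho^2}{2(1-\rho)}>49.
\]
As $\bar x_1=x_1^*$, the right side of \eqref{printed} equals $8.02\sqrt2\,\pi^2/6<19$. \qed

\section{Proof of Theorem~\ref{thm2}}\label{app_thm2}

We measure distance by $V=\sqrt{2D_r}$. With $L=\mu'/\sqrt\mu$, we have $\sqrt\mu\|u-x\|\le V(u,x)\le L\|u-x\|$. The three-point identity \citep{chenteboulle}, which follows by expanding the definitions, is
\begin{equation}\label{three}
D_r(u,x)=D_r(u,z)+D_r(z,x)+\langle\nabla r(z)-\nabla r(x),u-z\rangle.
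\end{equation}
By App.~\ref{app_lip}, the last term is at most $\mu'\|z-x\|\|u-z\|$. Completing the square gives both $V(u,x)\le V(u,z)+L\|z-x\|$ and $V(u,x)\le V(z,x)+L\|u-z\|$. So $V$ is $L$-Lipschitz in each argument.

Fix $t$, and let $u=x_t^*$, $x=\bar x_t$ and $z=\argmin_{w\in\X}\{\eta\langle\nabla f_t(x),w\rangle+D_r(w,x)\}$. Put $a=x-u$ and $b=z-u$. We use \eqref{three}, the optimality of $z$ and $u$, and then \eqref{polar} for $f_t$ with $-b$ in place of $b$:
\begin{align*}
D_r(u,x)-D_r(u,z)
&\ge\tfrac\mu2\|a-b\|^2+\eta\langle\nabla f_t(x)-\nabla f_t(u),b\rangle\\
&\ge\tfrac{2\mu-\eta\beta}4\|a-b\|^2+\tfrac{\eta\lambda}4\|a+b\|^2
\ge\tfrac\kappa2\|a\|^2\ge\tfrac\kappa{\mu'}D_r(u,x).
\end{align*}
The third inequality uses $\|a-b\|+\|a+b\|\ge2\|a\|$. Thus $V(u,z)\le\theta V(u,x)$.

Each row of $A^t-\frac1n\mathbf1\mathbf1^\top$ has Euclidean norm at most $t^{-2}$, and hence $\ell_1$ norm at most $\sqrt n/t^2$. It follows that $\|y_{i,t}-x\|\le\sqrt nR/t^2$ and $\|g_{i,t}-\bar g_t\|_*\le\sqrt nG/t^2$. The local gradients are $\beta$-Lipschitz by App.~\ref{app_lip}, so also $\|\bar g_t-\nabla f_t(x)\|_*\le\sqrt n\beta R/t^2$. Comparing the optimality conditions for $x_{i,t+1}$ and $z$ as in \eqref{opt} gives
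\[
\mu\|x_{i,t+1}-z\|\le\|\nabla r(y_{i,t})-\nabla r(x)\|_*+\eta\|g_{i,t}-\nabla f_t(x)\|_*\le\mu c'/t^2.
\]

Let $\Phi_t$ be the maximum of $V(x_t^*,\cdot)$ on the convex hull of $x_{1,t},\dots,x_{n,t}$, which contains $\bar x_t$ and every $y_{i,t}$. The hull for round $t+1$ lies within distance $c'/t^2$ of $z$. Therefore
\[
\Phi_{t+1}\le\theta\Phi_t+L\bigl(\|x_{t+1}^*-x_t^*\|+c'/t^2\bigr),\qquad\Phi_1\le2LR.
\]
Summing gives $(1-\theta)\sum_{t\le T}\Phi_t\le L(2R+C_T+\pi^2c'/6)$. Either version of the regret is at most $G\sum_{t\le T}\Phi_t/\sqrt\mu$, and the theorem follows. \qed

\end{document}
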